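\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Eh}{\hat{\mathbb E}}
\newcommand{\Ph}{\hat{\mathbb P}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\MV}{\mathrm{MaxVar}}

\title{A Short Proof of the Generalization Guarantee\\ for Quantized Mixture-of-Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Mixture-of-Experts (MoE) models are expensive to store, and giving different experts different bit-widths is one way to shrink them. \citet{quant} gave a guarantee for this approach: a two-layer MoE fine-tuned by SGD keeps zero test error when the experts whose router norms changed least receive $b_h$ bits and the others receive $b_l$ bits. Their proof follows training through two phases, compares router norms across experts, and models rounding errors as independent noise. We give a shorter, self-contained proof that needs none of these steps. One induction on one coordinate of each router shows that the fine-tuned model has a large margin on every input. The Cauchy--Schwarz inequality then shows that rounding cannot use up this margin. The proof covers the actual rounding errors and every assignment of the two bit-widths to the experts.
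\end{abstract}

\section{Introduction}

A sparse MoE layer contains many feed-forward networks, called \emph{experts}, and trainable \emph{routers} that decide which tokens each expert processes \citep{shazeer,fedus,zhou}. All the experts must be stored, even though each token uses few of them. Post-training quantization reduces this cost by rounding the weights to a few bits.

\citet{quant} choose the bit-width of an expert from the change in the norm of its router. Their main theorem (Theorem 4.4, stated in full as Theorem K.1) says that this rule preserves zero test error in a two-layer model. It rests on a four-part lemma about training, which in turn rests on six auxiliary lemmas. That analysis separates an alignment phase from a co-learning phase. It then follows the routers after their gates saturate, in order to rank the experts by router norm. This suggests a question:
\begin{center}
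\emph{How much of the training dynamics does the guarantee actually require?}
\end{center}
We show that a lower bound on one router coordinate, together with crude upper bounds on the other quantities, is enough. Our contributions are the following.

1. \textbf{One induction for the whole of training.} For each router we prove a single inequality, valid from the first iteration to the last. It treats frequent and rare features alike and never compares two experts. A margin bound for the fine-tuned model follows.

2. \textbf{A deterministic quantization step.} The margin exceeds the worst-case rounding error at the lower of the two bit-widths. We obtain the theorem of \citet{quant} without their noise model and without any condition on which experts receive more bits.

\section{Related works}

\textbf{Provable compression of MoE.} The only earlier proof of the theorem that we know is that of \citet{quant}. Its training analysis builds on the pruning guarantee of \citet{prune}, and its setting is reused for analog noise by \citet{analog}. We take several ideas from these works: a small router step protects the initial ranking of the tokens; the relevant score grows quadratically while the gate $G$ satisfies $G(1-G)=\Omega(1/l)$; and $\frac32\log l$ is a suitable target for that score. We also follow \citet{quant} in bounding the range of a neuron by its variance. We prove each of these facts in the form we need. The new ingredients are the invariant (\ref{eq:inv}) and the observation that the guarantee needs no ranking of experts.

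\textbf{Margins and quantization.} Comparing a margin with the effect of a weight perturbation is a standard argument. See \citet{neyshabur} for generalization bounds and \citet{sakr} for numerical precision. Our last step is an elementary instance of it, so most of the work lies in proving that SGD produces the margin.

\textbf{Feature learning in MoE.} Earlier analyses of how routers and experts specialize include \citet{chen} and \citet{patch}. No result from them is used here.

\section{Expert-wise mixed-precision quantization of MoE}

\subsection{The architecture}

An input $x=(x^{(1)},\dots,x^{(n)})$ consists of $n$ tokens in $\mathbb R^d$. Expert $s\in[k]$ has a router $w_s$, neurons $w_1^{(s)},\dots,w_m^{(s)}$, and a fixed sign $a^{(s)}\in\{\pm1\}$. It selects the set $J_s(x)$ of the $l$ positions with the largest scores $\ip{w_s}{x^{(j)}}$, where $2\le l\le n$ and ties are broken by any fixed rule. The model is
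\[
f(x)=\sum_{s\in[k]}a^{(s)}\sum_{j\in J_s(x)}G_j^{(s)}\sum_{r\in[m]}\relu\ip{w_r^{(s)}}{x^{(j)}},
\qquad
G_j^{(s)}=\frac{\exp\ip{w_s}{x^{(j)}}}{\sum_{i\in J_s(x)}\exp\ip{w_s}{x^{(i)}}}.
\]
Unselected positions have gate zero. We write $f^{(T)}$ for the model after $T$ steps of fine-tuning.

\subsection{The quantizer and the bit assignment}

To quantize a neuron to $b\ge1$ bits, let $\omega$ be the difference between its largest and smallest entries. Round every entry to the nearest multiple of $\Delta=\omega/(2^b-1)$, leaving the neuron unchanged if $\omega=0$. Routers are not quantized. Let $f_Q^{(T)}$ be the result of quantizing all neurons of each expert $s$ in $f^{(T)}$ to $b_s$ bits. Let $\MV_s$ be the largest variance of the $d$ entries of a fine-tuned neuron of expert $s$.

The \emph{two-level rule} of \citet{quant} sorts the experts of each sign by $\|w_s^{(T)}\|-\|w_s^{(0)}\|$. The fraction $\kappa$ with the smallest values gets $b_s=b_h$, and the rest get $b_s=b_l$. Their theorem asks that $\kappa\ge\gamma$, where $\gamma$ is the larger, over the two signs, of the fraction of experts aligned with a rare feature.

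\section{Generalization guarantees for the quantized MoE}

\subsection{Summary of theoretical insights}

\textbf{1. Experts train independently.} The gradients come from a loss that is linear in $f$, so we can study one expert at a time.

\textbf{2. Each router gains quadratically and loses little.} While an expert keeps selecting its own feature, its activation on that feature grows linearly in time. The router's score for the feature then gains quadratically until it reaches $\frac32\log l$. All adverse terms fit into one error budget. The budget never exceeds the gain by enough to make the expert drop its feature, which closes the argument.

\textbf{3. The margin absorbs the rounding.} On any input, a constant fraction of the experts vote strongly for the correct label. The experts of the opposite sign respond weakly to every token in that input, however they route it. Rounding moves each neuron's response by less than the margin per neuron.

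\subsection{Data model and assumptions}

We use the setting of \citet[Section 4.2, Appendix H and Lemma I.1]{quant} and give names to its constants. Fix $\alpha\in(0,1/4)$. A constant $\theta\in(0,1]$ stands for the quantities assumed there to be $\Omega(1)$. Logarithms are natural unless a base is shown.

\textbf{(A1) Data.} Let $\mathcal P\subset\mathbb R^d$ be an orthonormal set containing $o_1,o_2$. The \emph{relevant} tokens are $\mathcal P_r=\{\pm o_1,\pm o_2\}$, and the \emph{irrelevant} tokens are $\mathcal Q=\mathcal P\setminus\{o_1,o_2\}$. A sample $(x,y)\sim\mathcal D$ has exactly one relevant token, and its other tokens lie in $\mathcal Q$. The label is $+1$ for $\pm o_1$ and $-1$ for $\pm o_2$. Each of $o_1,o_2$ occurs with probability $\alpha/2$, and each of $-o_1,-o_2$ with probability $(1-\alpha)/2$. Each $q\in\mathcal Q$ occurs in $x$ with probability at most $\rho=O(1/d)$.

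\textbf{(A2) Initial alignment.} The experts are partitioned into sets $S_v$, $v\in\mathcal P_r$, with $|S_v|\ge\theta k$. For $s\in S_v$, the sign $a^{(s)}$ is the label of $v$, and the following hold before fine-tuning. Given that $v$ occurs, it receives a gate of at least $1/l$ with probability at least $\theta$. The token $-v$ is selected with probability at most $\rho$. At least $\theta m$ neurons have a nonnegative inner product with $v$.

\textbf{(A3) Initial scale.} Before fine-tuning, routers have norm at most $\frac12\log l$ and neurons have norm at most $C_2$. For each router, the scores of distinct tokens in $\mathcal P_r\cup\mathcal Q$ differ by at least $C_p>0$. Define
\[
M:=l^2C_2\sqrt{\log l/C_p}.
\]

\textbf{(A4) Fine-tuning.} SGD takes $T$ steps along the gradients of $1-yf(x)$, using fresh batches of size $B$. The learning rates are $\eta_e$ for neurons and $\eta_r$ for routers, and
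\[
\eta_r=c\,\frac{\eta_eC_p}{ml^2C_2^2},\qquad T=K\frac{M}{\alpha\eta_e},\qquad
\eta_e\le\frac{l^2C_2}{\theta},\qquad B\ge24\,d\log(kdT).
\]
Here $c,K$ are any positive constants with $c\le2^{-11}\theta^3$ and $cK^2\ge2^{15}\theta^{-3}$. The dimension is large enough that
\begin{equation}\label{eq:dim}
\delta:=2\rho\le\frac{\alpha^2}{K^2l^2\log l}.
\end{equation}

\textbf{Relation to the original hypotheses.} The assumptions $l\le L$ and $d=\Omega(L^8)$ of \citet{quant}, with $\alpha$ constant, give (\ref{eq:dim}). Their batch size $\tilde\Omega(d^2)$ gives ours unless $kT$ is exponentially large in $d$. We have made four points explicit.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item The bound $O(1/d)$ refers to occurrence anywhere in a sequence. It is used this way in their Lemma J.2 and stated this way by \citet{prune}.
\item $C_p$ is a minimum of \emph{absolute} score differences, since otherwise it could not be positive.
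\item We take $\eta_r$ to have the order of their upper bound, as their count of iterations does. Some lower bound is necessary. Frozen routers that all rank one $q$ first give the same output on every sequence with $l$ copies of $q$, whatever its label.
\item They display no upper bound on $\eta_e$. Their first phase of $O(lC_2/\eta_e)$ iterations (Lemma J.6) presupposes $\eta_e=O(lC_2)$, which is stronger than our condition.
\end{itemize}

\subsection{Main theoretical results}

\begin{lemma}\label{lem:margin}
Assume (A1)--(A4). With probability at least $1-d^{-2}$ over the batches,
\[
yf^{(T)}(x)\ge kmM\qquad\text{for every $(x,y)$ in the support of $\mathcal D$.}
\]
\end{lemma}

The lemma is the only fact about training that the theorem uses. We say that the quantized model has \emph{zero test error} if $yf_Q^{(T)}(x)>0$ on the whole support of $\mathcal D$.

\begin{theorem}\label{thm:main}
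Assume (A1)--(A4). Statements (i) and (ii) hold on the event of Lemma \ref{lem:margin}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The quantized model has zero test error whenever
\begin{equation}\label{eq:bits}
b_s\ge\log_2\Big(1+\frac{d\sqrt{\MV_s}}{M}\Big)\qquad\text{for all }s\in[k].
\end{equation}
\item Suppose that $\MV_s\le V$ for all $s$, where $V>0$, and that
\begin{equation}\label{eq:two}
b_h\ge\log_2(1+CD),\qquad b_l\ge\log_2\Big(1+\frac{\alpha}{1-\alpha}CD\Big),\qquad
D:=d\sqrt{\frac{C_p\log(kmd^2)}{l^2C_2^2\log l}},
\end{equation}
with $C=\sqrt V\max\big\{1,\,(1-\alpha)/(\alpha l\sqrt{\log(kmd^2)})\big\}$. Then every assignment of $b_h$ and $b_l$ to the experts has zero test error. In particular, the two-level rule does, for every $\kappa$.
\item Suppose instead that the rounding errors are modeled, given the fine-tuned weights, as independent and uniform on $[-\Delta/2,\Delta/2]$. Then $C=\sqrt V$ suffices in (\ref{eq:two}): the two-level rule has zero test error with probability at least $1-2d^{-2}$.
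\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) is Theorem K.1 of \citet{quant}, without the hypothesis $\kappa\ge\gamma$. There $\alpha$ is a constant and $V=\Theta(1)$, so $C\le\sqrt V/\alpha$ is bounded by a constant. Moreover, $C=\sqrt V$ is independent of $\alpha$ once $\log(kmd^2)\ge(\alpha l)^{-2}$. Part (iii) shows that, in the noise model assumed in their proof, $C=\sqrt V$ works for all $\alpha$ and $d$ satisfying (\ref{eq:dim}). Their Theorem 4.4 is the same statement with $C_2$, $C_p$ and $\eta_e$ suppressed.
\end{remark}

\begin{remark}
We neither use nor prove the ordering of router norms and the ratio of activations in their Lemma 4.3. Theorem \ref{thm:main} shows that, at the bit-widths (\ref{eq:two}), giving $b_l$ bits to every expert already suffices. It does not bear on the empirical merits of the router-norm rule or on what happens at smaller bit-widths.
\end{remark}

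\section{Conclusion}

The generalization guarantee for the quantized two-layer MoE follows from a margin bound, and the margin bound follows from one induction. The argument has no training phases, no comparison between experts and no assumption on the rounding errors. A proof that some mixed-precision rule outperforms uniform precision would also need a lower bound for uniform quantization, which we leave open.

\appendix

\section{Preliminaries}

\textbf{Notation.} Fix an expert $s\in S_v$ and drop the index $s$. Its router at time $t$ is $w^{(t)}$, its neurons are $w_r^{(t)}$, and its sign is $a$. Let $\mu\in[\alpha/2,1/2]$ be the probability that $v$ occurs. The letter $q$ always denotes an irrelevant token. For a token $u$, let $g_t(u)$ be the total gate on the copies of $u$ in the input $x$, and put
\[
h_t(u)=\frac1m\sum_{r}\relu\ip{w_r^{(t)}}{u},\qquad \bar h_t=\sum_u g_t(u)h_t(u).
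\]
The gates sum to one, and the expert's output is $am\bar h_t$.

\textbf{Updates.} Write $\Eh_t$ and $\Ph_t$ for averages and frequencies over batch $t$, and let $\lambda=m\eta_r$. As in \citet{quant}, differentiation holds the selected set fixed and takes $\relu'(0)=1$. The updates are
\begin{align}
w_r^{(t+1)}&=w_r^{(t)}+\eta_e\,\Eh_t\Big[ya\sum_u g_t(u)\,\mathbf 1\{\ip{w_r^{(t)}}{u}\ge0\}\,u\Big],\label{eq:neuron}\\
w^{(t+1)}&=w^{(t)}+\lambda\,\Eh_t\Big[ya\sum_u g_t(u)\big(h_t(u)-\bar h_t\big)u\Big].\label{eq:router}
\end{align}
Note that $ya=1$ if $x$ contains $\pm v$, and $ya=-1$ otherwise.

\textbf{Good batches.} Let $\mathcal A$ be the event that $v$ occurs and $g_0(v)\ge1/l$. Let $\mathcal N$ be the event that $-v$ occurs and $w^{(0)}$ selects it. Both events depend only on the initial router. We call the batches \emph{good} if, for every expert, every $q$ and every $t<T$,
\begin{equation}\label{eq:good}
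\Ph_t[q\text{ occurs}]\le\delta,\qquad\Ph_t[\mathcal N]\le\delta,\qquad
\Ph_t[v\text{ occurs}]\le2\mu,\qquad\Ph_t[\mathcal A]\ge\theta\mu/2.
\end{equation}

\textbf{Sizes of the parameters.} Let $\beta=\theta^3\mu^2/(256l^2)$, so that $\beta\ge2^{-10}\theta^3\alpha^2/l^2$. By (A4),
\begin{equation}\label{eq:small}
K\ge2^{13}\theta^{-3},\qquad\sqrt\delta\le\alpha/K,\qquad\delta\le\beta/8\le\theta\mu/(24l).
\end{equation}
Every sequence contains an irrelevant token, so $1/\rho\le|\mathcal Q|\le d$. The initial scores are $|\mathcal Q|+4$ points, spaced at least $C_p$ apart, in an interval of length $\log l$. Hence $C_p\le\delta\log l\le\log2$. With (A4) and (\ref{eq:small}), this gives
\begin{equation}\label{eq:scale}
C_2\le M\sqrt\delta/l^2\le M,\qquad\eta_e\le M\sqrt\delta/\theta\le M,\qquad\delta\eta_eT\le M,\qquad T\ge K.
\end{equation}

\textbf{Gain and error budget.} Define the nondecreasing sequences
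\[
P_t=\lambda\sum_{i=0}^{t-1}\beta\eta_e i,\qquad E_t=\lambda\sum_{i=0}^{t-1}\big(\mu C_2+2\delta\eta_e i\big).
\]
They satisfy
\begin{equation}\label{eq:budget}
2E_t-P_t<C_p\ \ (t\ge0),\qquad 2E_T<\log2,\qquad P_t\ge2\log l\ \ (t\ge T/2).
\end{equation}
The first inequality is trivial for $t=0$. For $t\ge1$, use $\delta\le\beta/8$ and maximize a quadratic in $t-1$:
\[
2E_t-P_t\le\lambda\Big[2\mu C_2+2\mu C_2(t-1)-\frac{\beta\eta_e}{4}(t-1)^2\Big]
\le\lambda\Big[2\mu C_2+\frac{4\mu^2C_2^2}{\beta\eta_e}\Big]
\le cC_p\Big[\frac1\theta+\frac{1024}{\theta^3}\Big]<C_p.
\]
For the other two, note that $\lambda=c\eta_el^2\log l/M^2$. Thus $\lambda\eta_eT^2=cK^2l^2\log l/\alpha^2$, and $\lambda C_2T\le cK\sqrt\delta\log l/\alpha\le c$ by (\ref{eq:scale}) and (\ref{eq:dim}). It follows that $E_T\le\lambda C_2T+\delta\lambda\eta_eT^2\le2c$. For $t\ge T/2$, it also follows that $P_t\ge\beta\lambda\eta_eT^2/16\ge2^{-14}\theta^3cK^2\log l\ge2\log l$.

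\section{Proof of Lemma \ref{lem:margin}}

\textbf{Proof sketch.} We show that the score of $v$ is at least its initial value plus the gain $P_t$, capped at $\frac32\log l$, minus the budget $E_t$. This bound preserves the initial routing of $\pm v$. The preserved routing makes the neurons grow along $v$, and their growth yields the bound at the next step. The three auxiliary lemmas are proved in Appendix \ref{app:aux} and do not depend on this induction.

\begin{proof}
By Lemma \ref{lem:batch}, we may assume that the batches are good. The rest of the proof is deterministic. Fix $s\in S_v$, and put $z_t=\ip{w^{(t)}}{v}$ and $R=\frac32\log l$. By (A3), $\log l\le R-z_0\le2\log l$. We claim that
\begin{equation}\label{eq:inv}
z_t\ge\min\{z_0+P_t,\,R\}-E_t\qquad(0\le t\le T).
\end{equation}
This is clear for $t=0$. Suppose that it holds at times $0,\dots,t$, where $t<T$.

\emph{The neurons grow.} For $i\le t$ and every $q$, Lemma \ref{lem:crude}(iii) and (\ref{eq:budget}) give
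\[
\ip{w^{(i)}-w^{(0)}}{v\pm q}\ge\min\{P_i,\log l\}-2E_i>-C_p.
\]
By Lemma \ref{lem:route}, $g_i(v)\ge1/(2l)$ on $\mathcal A$ and $g_i(-v)=0$ outside $\mathcal N$. Hence $\Eh_ig_i(v)\ge\theta\mu/(4l)$ and $\Eh_ig_i(-v)\le\delta$. By (\ref{eq:neuron}) and (\ref{eq:small}), each neuron with $\ip{w_r^{(i)}}{v}\ge0$ satisfies
\begin{equation}\label{eq:grow}
\ip{w_r^{(i+1)}-w_r^{(i)}}{v}\ge\eta_e\big(\Eh_ig_i(v)-\delta\big)\ge\frac{\theta\mu\eta_e}{8l}.
\end{equation}
At least $\theta m$ neurons start with a nonnegative component along $v$, so $h_t(v)\ge\theta^2\mu\eta_et/(8l)$.

\emph{The router follows.} Write $g=g_t(v)$ and $\Gamma=\Eh_t[g(1-g)]$. By (\ref{eq:good}), $0\le\Gamma\le\mu/2$. When $v$ occurs, all other tokens are irrelevant, so Lemma \ref{lem:crude}(i) gives
\[
h_t(v)-\bar h_t\ge(1-g)\big(h_t(v)-C_2-\delta\eta_et\big).
\]
Only $u=\pm v$ contribute to the component of (\ref{eq:router}) along $v$. Since $h_t(-v)-\bar h_t\le C_2+\eta_et$ and $\delta\le\mu/2$,
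\begin{align}
z_{t+1}-z_t&\ge\lambda\Gamma\big(h_t(v)-C_2-\delta\eta_et\big)-\lambda\delta(C_2+\eta_et)\notag\\
&\ge\lambda\Gamma h_t(v)-(E_{t+1}-E_t).\label{eq:step}
\end{align}

If $z_t\ge R$, then (\ref{eq:step}) gives $z_{t+1}\ge R-E_{t+1}$, which implies (\ref{eq:inv}) at time $t+1$.

Suppose that $z_t<R$. Every irrelevant score is at least $-\frac12\log l-E_T$, and $e^{E_T}<2$. On $\mathcal A$, the token $v$ is selected together with $l-1$ irrelevant tokens, so
\[
\frac{1-g}{g}\ge\frac{l-1}{2l^2}\ge\frac1{4l},\qquad g\ge\frac1{2l}.
\]
The first bound when $g\ge1/2$, and the second when $g\le1/2$, show that $g(1-g)\ge1/(16l)$ on $\mathcal A$. Therefore $\Gamma\ge\theta\mu/(32l)$, and
\[
\lambda\Gamma h_t(v)\ge\lambda\beta\eta_et=P_{t+1}-P_t.
\]
Adding (\ref{eq:step}) to (\ref{eq:inv}) gives (\ref{eq:inv}) at time $t+1$. This completes the induction, and (\ref{eq:grow}) now holds for all $i<T$.

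\emph{The margin.} Let $T/2\le t\le T$. By (\ref{eq:inv}) and (\ref{eq:budget}), $z_t\ge R-E_T$. Every irrelevant score is at most $\frac12\log l+E_T$, so $z_t$ exceeds it by more than $\log(l/2)\ge0$. Thus $v$ is selected in \emph{every} sequence that contains it, and
\[
g_t(v)\ge\frac1{1+2(l-1)/l}\ge\frac13.
\]
For each of the $\lfloor T/2\rfloor\ge T/3$ steps with $T/2\le i<T$, the increment in (\ref{eq:grow}) is therefore at least $\eta_e(\theta\mu/6-\delta)\ge\theta\mu\eta_e/8$. Hence
\[
h_T(v)\ge\theta^2\mu\eta_eT/24\ge\theta^2KM/48.
\]

Now take any $(x,y)$ in the support of $\mathcal D$, and let $v$ be its relevant token. Every expert of sign $y$ contributes a nonnegative amount to $yf^{(T)}(x)$, and each expert in $S_v$ contributes at least $m\theta^2KM/144$. For an expert of sign $-y$, every token of $x$ is either irrelevant or belongs to the other class. By Lemma \ref{lem:crude}(i),(ii) and (\ref{eq:scale}), that expert has $h_T\le2M$ on all these tokens, so it contributes at least $-2mM$. Using (\ref{eq:small}),
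\[
yf^{(T)}(x)\ge kmM\big(\theta^3K/144-2\big)\ge kmM.\qedhere
\]
\end{proof}

\section{Lemmas used to prove Lemma \ref{lem:margin}}\label{app:aux}

\begin{lemma}\label{lem:batch}
The batches are good with probability at least $1-d^{-2}$.
\end{lemma}
\begin{proof}
We use the Chernoff bounds \citep[Chapter 4]{mu}. In $B$ independent trials, an event of probability at most $p$ has frequency above $2p$ with probability at most $e^{-Bp/3}$. An event of probability at least $p$ has frequency below $p/2$ with probability at most $e^{-Bp/8}$. Apply these to (\ref{eq:good}) with $p=\rho,\rho,\mu,\theta\mu$, all of which are at least $1/d$. Each condition fails with probability at most $e^{-B/(8d)}\le(kdT)^{-3}$. There are at most $(d+2+2k)T\le kdT$ conditions, so a union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:crude}
If the batches are good, then for every $s\in S_v$ and $t\le T$:
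\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $h_t(u)\le C_2+\eta_et$ for every token $u$, and $h_t(q)\le C_2+\delta\eta_et$ for every $q\in\mathcal Q$;
\item $h_t(u)\le\max\{C_2,\eta_e\}$ for $u\in\mathcal P_r\setminus\{\pm v\}$;
\item $|\ip{w^{(t)}-w^{(0)}}{q}|\le E_t$ for every $q\in\mathcal Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Step $i$ of (\ref{eq:neuron}) moves a neuron by at most $\eta_e$ in norm, and by at most $\eta_e\Eh_ig_i(q)\le\eta_e\delta$ along $q$.

(ii) We have $ya=-1$ whenever $\pm u$ occurs. So $\ip{w_r^{(i)}}{u}$ cannot increase at a step where it is positive, and at any other step it increases by at most $\eta_e$.

(iii) By (i), both $h_i(q)$ and $\bar h_i$ lie in $[0,C_2+\eta_ei]$. Step $i$ of (\ref{eq:router}) therefore moves the router along $q$ by at most $\lambda\delta(C_2+\eta_ei)\le E_{i+1}-E_i$.
\end{proof}

\begin{lemma}\label{lem:route}
Let $s\in S_v$, and suppose that $\ip{w^{(t)}-w^{(0)}}{v\pm q}>-C_p$ for every $q\in\mathcal Q$ and both signs. Then $g_t(v)\ge1/(2l)$ on $\mathcal A$, and $g_t(-v)=0$ outside $\mathcal N$.
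\end{lemma}
\begin{proof}
Initial scores of distinct tokens differ by at least $C_p$. By the hypothesis, every $q$ that was initially below $v$ is still strictly below $v$, and every $q$ that was initially above $-v$ is still strictly above $-v$. Hence $v$ is still selected on $\mathcal A$, and $-v$ is still unselected outside $\mathcal N$.

When $v$ is selected, $1/g_t(v)-1$ is the sum of the $l-1$ largest of the numbers $\exp\ip{w^{(t)}}{x^{(j)}-v}$, where $j$ ranges over the irrelevant positions. Each of these numbers is at most $e^{C_p}\le2$ times its initial value. So on $\mathcal A$ we have $1/g_t(v)\le2/g_0(v)\le2l$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\textbf{Proof sketch.} Lemma \ref{lem:margin} gives a margin of $M$ per neuron. We check that rounding changes the response of each neuron to each token by less than $M$.

\begin{proof}
Work on the event of Lemma \ref{lem:margin}, and let $\xi_r^{(s)}$ be the vector of rounding errors of neuron $r$ in expert $s$. Quantization leaves the gates unchanged, the gates of each expert sum to one, and $\relu$ is $1$-Lipschitz. Therefore
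\[
|f_Q^{(T)}(x)-f^{(T)}(x)|\le km\,\varepsilon,\qquad\varepsilon:=\max_{s,\,r,\,u\in\mathcal P}|\ip{\xi_r^{(s)}}{u}|,
\]
and it suffices to show that $\varepsilon<M$.

If a neuron has range $\omega$, its largest and smallest entries alone contribute at least $\omega^2/2$ to the sum of squared deviations from its mean. (This is the von Sz\H{o}kefalvi Nagy inequality.) The bin size of any neuron of expert $s$ thus satisfies
\begin{equation}\label{eq:bin}
\Delta\le\frac{\sqrt{2d\,\MV_s}}{2^{b_s}-1}.
\end{equation}

(i) Every entry of $\xi_r^{(s)}$ has absolute value at most $\Delta/2$. By Cauchy--Schwarz, (\ref{eq:bin}) and (\ref{eq:bits}),
\[
|\ip{\xi_r^{(s)}}{u}|\le\frac{\sqrt d\,\Delta}{2}\le\frac{d\sqrt{\MV_s/2}}{2^{b_s}-1}\le\frac M{\sqrt2}<M.
\]

(ii) Since $D=l\sqrt{\log(kmd^2)}\,d/M$ and $\alpha/(1-\alpha)<1$, either bit-width in (\ref{eq:two}) satisfies
\begin{equation}\label{eq:either}
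2^{b_s}-1\ge C\,\frac{\alpha l\sqrt{\log(kmd^2)}}{1-\alpha}\cdot\frac dM.
\end{equation}
By the choice of $C$, the right side is at least $d\sqrt V/M$, so (i) applies.

(iii) Condition on the fine-tuned weights. For a unit vector $u$ and independent centered $\xi_i\in[-\Delta/2,\Delta/2]$, the inequality of \citet{hoeffding} states that $\mathbb P[|\ip{\xi}{u}|\ge M]\le2\exp(-2M^2/\Delta^2)$. With $C=\sqrt V$, (\ref{eq:bin}) and (\ref{eq:either}) give
\[
2M^2/\Delta^2\ge\alpha^2l^2d\log(kmd^2)\ge2\log(kmd^2),
\]
where the last step uses $d\ge1/\rho\ge2/\alpha^2$. A union bound over the at most $kmd$ triples $(s,r,u)$ yields $\mathbb P[\varepsilon\ge M]\le2kmd\,(kmd^2)^{-2}\le d^{-2}$. Adding the failure probability of Lemma \ref{lem:margin} completes the proof.
\end{proof}

\end{document}
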